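\documentclass[a4paper, runningheads, 11pt]{llncs}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{On Testing Domain Stability for Machine Learning: a Single Sequence and its Exact Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A single sequence for Domain Stability}
\authorrunning{}
\institute{}

\maketitle

\begin{abstract}
A classifier is stable at a point when its label is constant near that point. Pedroza characterized stability by a condition on all sequences converging to the point. This work shows that in $\R^d$ one fixed sequence of perturbations is enough. The same sequence serves for every point and every classifier given by continuous subanalytic scores, which includes the usual neural networks with arbitrary real weights. The possible lengths $r_n$ of the perturbations are determined exactly. Every unstable point has a rational order $s$, and one sequence can detect all instabilities of order $s$ if and only if $\sum r_n^s=\infty$. Consequently ReLU networks can be tested at any rate, sigmoid networks at no polynomial rate, and planar classifiers of degree $k$ exactly when $\sum r_n^{k^2-1}=\infty$.
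\end{abstract}

\section{Introduction}

Machine Learning models are increasingly placed in systems whose behavior has to be justified. A basic requirement on such a model is that its decision should survive small changes of the input. This requirement has been studied through random perturbations \cite{Bell} and through the volume of the region close to the decision boundary \cite{LezeauLotz}, among other means. Pedroza \cite{Pedroza} gave it a topological form, named stability. The main equivalence of that paper \cite[Lemma 4]{Pedroza} expresses stability at a point by a condition on every sequence converging to it, and is proposed as a basis for discrete tests. Since uncountably many sequences are involved, it remains to decide which ones a test should examine.

The corresponding question for continuity of arbitrary functions was recently studied by Lim \cite{Lim}, who obtained inclusion-minimal testing families of sequences. In Euclidean space those families are necessarily uncountable (Example \ref{ex:open}). The closest quantitative results come from discrete geometry. Erd\H{o}s and Pach \cite{ErdosPach} determined the norms of planar sequences that come close to every line. Kupavskii and Pach \cite{KP}, settling a conjecture of Makai and Pach \cite{MakaiPach}, proved that points with abscissae $1\le x_1\le x_2\le\dots$ can be placed so that the graph of each polynomial of degree at most $k$ passes within vertical distance $1$ of one of them if and only if $\sum x_n^{-k}=\infty$. Kupavskii, Pach and Tardos \cite{KPT} solved the analogous problem for Lipschitz maps of one variable into $\R^d$. In these results the targets are neighborhoods of curves with a fixed cross-section. The classes of a model can have curved cross-sections which shrink at different speeds in different directions.

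This work replaces the family of all sequences in Pedroza's equivalence by one sequence, independent of the classifier and of the point, for subanalytic classifiers in any dimension. The main result, Theorem \ref{th:main}, gives the exact condition on the lengths of its terms, together with the optimal growth of the number of label changes it observes. The proof has two parts. First, a subanalytic set is shown to contain a monotone tube with the same volume exponent. Second, all tubes with given widths are swept by one sequence. The sweep builds on the idea, from \cite[Claim 3.1]{KPT}, of running through a grid in lexicographic order against a monotone function. Here it is extended to widths that shrink along the sequence and to centers that depend on the preceding coordinates.

\section{Defining Stability Tests}

\begin{definition}\label{def:stable}
A classifier on a metric space $S$ is a map $M$ from $S$ to a finite set of labels. Its fibers are the classes. Following \cite{Pedroza}, a point $x$ is stable if it is not isolated and $M$ is constant on a ball around $x$. The classifier with classes $D$ and $D^c$ is denoted by $M_D$.
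\end{definition}

\begin{note}
Lemma 4 of \cite{Pedroza} concerns $M_D$, with $D$ open and neither $D$ nor $D^c$ dense. It states that $x\in D$ is stable if and only if every sequence $x_n\to x$, $x_n\ne x$, has a subsequence in the class of $x$. Isolated points have to be excluded. At all other points the equivalence holds for any classifier, because an unstable point is a limit of points with other labels.
\end{note}

From now on $S=\R^d$ with $d\ge2$, and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive constants which may change from line to line.

\begin{definition}\label{def:test}
A rate is a sequence $1\ge r_1\ge r_2\ge\dots>0$ tending to $0$. A sequence $(a_n)$ in $\R^d$ has rate $(r_n)$ if $|a_n|=r_n$ for all $n$. It is a test for a family $\F$ of classifiers if, for all $M\in\F$ and all $x\in\R^d$,
\[
x\text{ is stable for }M\iff M(x+a_n)=M(x)\text{ for all large }n.
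\]
The number of label changes among the first $N$ terms is
\[
H_N(M,x)=\#\{n\le N: M(x+a_n)\ne M(x)\}.
\]
\end{definition}

At a stable point $H_N$ is bounded. Thus $(a_n)$ is a test exactly when $H_N\to\infty$ at every unstable point. The next two examples show that some restriction on $\F$ is unavoidable.

\begin{example}\label{ex:open}
Countably many sequences do not suffice for arbitrary open classes. Let $A_1,A_2,\dots$ be the ranges of sequences tending to $0$. The set $\{0\}\cup A_1\cup\dots\cup A_j$ is closed and countable, so it misses the closure of some open ball $B_j\subset\{|v|<1/j\}$. Put $D=\bigcup_jB_j$. Then $0$ is unstable for $M_D$, but each sequence has only finitely many terms in $D$.
\end{example}

\begin{example}\label{ex:ray}
Given countably many sequences, choose a ray $D=\{tu:t>0\}$, $|u|=1$, containing none of their terms. Then $0$ is unstable for $M_D$ and no label change is observed.
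\end{example}

A set or function is called \emph{definable} if it is definable with parameters in the structure $\R_{\mathrm{an}}$, that is, if it is globally subanalytic. Only the following standard facts are needed \cite{vdD86,vdD98,vdDMiller}.
\begin{itemize}
\item[(F1)] Semialgebraic sets are definable, and so are restrictions of analytic functions to compact boxes in their domains. Definability is preserved by first-order formulas.
\item[(F2)] In a definable family of subsets of $\R$, each member is a union of at most $q$ points and intervals, with $q$ depending only on the family.
\item[(F3)] A definable family of nonempty sets has a definable choice function.
\item[(F4)] A bounded definable set in $\R^{l+1}$ is the union of a definable null set and finitely many cells $\{(z,y):z\in V,\ f(z)<y<g(z)\}$, where $V\subset\R^l$ is open and definable, and $f<g$ are definable and $C^1$.
\item[(F5)] A definable function on $(0,t_0)$ either vanishes near $0$ or is asymptotic, as $t\to0$, to $bt^\alpha$ with $b\ne0$ and $\alpha$ rational.
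\end{itemize}

\begin{definition}
A classifier is subanalytic if the intersection of each class with each ball is definable. It is regular if every point $x$ whose class is dense in some ball around $x$ is stable.
\end{definition}

The first property excludes Example \ref{ex:open} and the second excludes Example \ref{ex:ray}. Regularity is automatic both in the setting of \cite{Pedroza} and for the usual decision rule.

\begin{lemma}\label{lem:regular}
If $D$ is open, then $M_D$ is regular. If $f_1,\dots,f_p:\R^d\to\R$ are continuous scores and $M(x)$ is the least index $i$ that maximizes $f_i(x)$, then $M$ is regular.
\end{lemma}
Points of the open set $D$ are stable, and the closed set $D^c$ contains every ball in which it is dense. For the second claim, suppose the class $i=M(x)$ is dense in a ball around $x$. By continuity $f_i=\max_jf_j$ on that ball. For $j<i$ the inequality $f_j<f_i$ holds at $x$, hence near $x$. Therefore $M=i$ near $x$. QED.

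\begin{example}
Affine maps, products, maxima, ReLU, sigmoid, $\tanh$, GELU and softmax are continuous, and their restrictions to compact boxes are definable. The same is true of their compositions. Hence every finite network built from them, with any real weights and the decision rule of Lemma \ref{lem:regular}, is a regular subanalytic classifier.
\end{example}

\section{Subanalytic Sets and Implications for Stability}

This section attaches an order to each unstable point, and finds a tube of that order in the region where the label changes. The lemmas hold for any $m\ge0$ and will be used with $m=d-1$. By convention $(0,1)^0$ is a point of volume $1$, and an empty product equals $1$.

\begin{definition}
For $m\ge1$, $A\subset(0,1)^m$ and $\lambda\in(0,1]$, let $A(\lambda)$ be the set of $y'\in(0,1)^{m-1}$ such that $\{y_m:(y',y_m)\in A\}$ contains an open interval of length $\lambda$. The set $A$ contains an $(\varepsilon_1,\dots,\varepsilon_m)$-box if $A(\varepsilon_m)$ contains an $(\varepsilon_1,\dots,\varepsilon_{m-1})$-box. For $m=0$, containing a box means being nonempty. The supremum of $\varepsilon_1\cdots\varepsilon_m$ over the boxes in $A$ is denoted by $\beta(A)$, with $\beta(A)=0$ if there are none.
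\end{definition}

These boxes may be curved, since the position of each interval depends on the preceding coordinates. Unlike volume, $\beta$ is a definable function of the parameter in any definable family.

\begin{lemma}\label{lem:box}
For a definable family of sets $A\subset(0,1)^m$ and $0<\gamma<1$, there is $C$ such that all members satisfy $\beta(A)\le\vol A\le C\beta(A)^\gamma$.
\end{lemma}
The case $m=0$ is immediate. For $m\ge1$ the sets $A(\lambda)$ form a definable family, and $\beta(A)=\sup_\lambda\lambda\beta(A(\lambda))$. By induction $\vol A\ge\lambda\vol A(\lambda)\ge\lambda\beta(A(\lambda))$, which gives the first inequality. By (F2), the measure of each fiber of $A$ is at most $q$ times the length of its longest interval. Hence, again by induction,
\[
\vol A\le q\int_0^1\vol A(\lambda)\,d\lambda\le qC\int_0^1\Big(\frac{\beta(A)}{\lambda}\Big)^{\gamma}d\lambda=\frac{qC}{1-\gamma}\,\beta(A)^\gamma.
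\]
QED.\\

Let $W\subset(0,1)\times(0,1)^m$ be definable, with slices $W_t=\{y:(t,y)\in W\}$. By (F5), either $\beta(W_t)=0$ for all small $t$, or $\beta(W_t)\sim ct^s$ with $s\ge0$ rational. Lemma \ref{lem:box} shows that
\[
\ord W=\lim_{t\to0}\frac{\log\vol W_t}{\log t}
\]
equals $s$ in the second case. In the first case $\vol W_t=0$ for all small $t$, and $\ord W=\infty$. In particular null sets have infinite order. The order of a finite union is the least of the orders of its members.

\begin{definition}
For $E\subset\R^d$ with definable intersection with each ball, let $\theta_E(t)$ be the probability that $tu\in E$ for a uniformly random unit vector $u$. Put $\ord E=\lim_{t\to0}\log\theta_E(t)/\log t$. The order of a subanalytic classifier $M$ at $x$ is the order of
\[
E(M,x)=\{v:M(x+v)\ne M(x)\}.
\]
\end{definition}

Thus order $s$ means that a random perturbation of length $t$ changes the label with probability $t^{s+o(1)}$. Finer asymptotics for subanalytic volumes are known \cite{CLR}, but the existence of the limit already follows from Lemma \ref{lem:box}. Take $m=d-1$, and call \emph{chart} a map $\psi=L/|L|$, where $L$ is an affine bijection from $[0,1]^m$ onto a facet of $[-1,1]^d$. There are finitely many charts. They cover the unit sphere, and their Jacobians are bounded above and away from zero. So $\theta_E(t)$ is within constant factors of $\sum_\psi\vol W^\psi_t$, and
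\begin{equation}\label{eq:chart}
\ord E=\min_\psi\ord W^\psi,\quad\text{where }W^\psi=\{(t,y)\in(0,1)^{1+m}:t\psi(y)\in E\}.
\end{equation}

\begin{corollary}\label{cor:order}
Every unstable point of a regular subanalytic classifier has finite rational order.
\end{corollary}
By regularity, $E=E(M,x)$ contains balls arbitrarily close to $0$. Hence $\theta_E(t)>0$ for arbitrarily small $t$, which excludes infinite order. QED.

\begin{definition}\label{def:tube}
Let $\alpha=(\alpha_1,\dots,\alpha_m)$ consist of nonnegative rationals, let $|\alpha|_1$ be their sum, and let $K\ge1$ be an integer. Write $y_{<i}=(y_1,\dots,y_{i-1})$. A tube of type $(\alpha,K)$ is a set $T_m$ obtained from $T_0=(0,t_0)$, $t_0>0$, by the rule
\[
T_i=\{(t,y_{<i},y_i):(t,y_{<i})\in T_{i-1},\ |y_i-\varphi_i(t,y_{<i})|\le t^{\alpha_i}/K\}.
\]
Each $\varphi_i:T_{i-1}\to(0,1)$ is required to be nonincreasing in $t$ on every segment in $T_{i-1}$ parallel to the $t$-axis.
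\end{definition}

\begin{lemma}\label{lem:tube}
Let $W\subset(0,1)^{1+m}$ be definable, of finite order $s$. After some of the reflections $y_i\mapsto1-y_i$, the set $W$ contains a tube of a type $(\alpha,K)$ with $|\alpha|_1\le s$.
\end{lemma}
For $m=0$ the set $W$ contains an interval $(0,t_0)$. Let $m\ge1$. By (F4), $W$ contains a cell
\[
\{(t,y',y_m):(t,y')\in V,\ f(t,y')<y_m<g(t,y')\}
\]
of order $s$. Put $\varphi=(f+g)/2$. One of the two parts of the cell given by $\partial_t\varphi\le0$ and by $\partial_t\varphi\ge0$ has order $s$. After reflecting $y_m$ if necessary, it is the first one. Call this part $Z$, and let $V^-\subset V$ be its base.

By (F3), for small $t$ there is a definable choice of $\varepsilon(t)\in(0,1]^m$ such that $Z_t$ contains an $\varepsilon(t)$-box and
\[
\varepsilon_1(t)\cdots\varepsilon_m(t)\ge\beta(Z_t)/2\ge ct^s.
\]
By (F5), $\varepsilon_m(t)\sim bt^{\alpha_m}$ with $b>0$ and $\alpha_m\ge0$ rational. Restricting to small $t$, define
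\[
W'=\{(t,y')\in V^-:g(t,y')-f(t,y')\ge\varepsilon_m(t)\}.
\]
The slice $W'_t$ is $Z_t(\varepsilon_m(t))$, so it contains an $(\varepsilon_1(t),\dots,\varepsilon_{m-1}(t))$-box. Therefore $\beta(W'_t)\ge ct^{s-\alpha_m}$ and $\ord W'\le s-\alpha_m$.

By induction, after reflections of $y_1,\dots,y_{m-1}$, the set $W'$ contains a tube $T_{m-1}$ with $\alpha_1+\dots+\alpha_{m-1}\le s-\alpha_m$. These reflections do not change the sign of $\partial_t\varphi$. Increasing $K$ and decreasing $t_0$ only shrinks the tube, so one may assume that $t^{\alpha_m}/K<\varepsilon_m(t)/2$ on $(0,t_0)$. Let $\varphi_m$ be the restriction of $\varphi$ to $T_{m-1}$. It has the required monotonicity because $T_{m-1}\subset V^-$, and the resulting set $T_m$ lies in $Z\subset W$. QED.

\section{A Single Sequence to Prove Stability}

There are uncountably many tubes but only countably many types. The test is obtained by treating all tubes of one type at once, and then interleaving the types.

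\subsection{Sweeping Sequences}

\begin{lemma}\label{lem:sweep}
Let $(t_n)$ be a rate and $(\alpha,K)$ a type. There are points $y^n\in[0,1]^m$ such that every tube $T_m$ of this type satisfies
\[
\#\{n\le N:(t_n,y^n)\in T_m\}\ge(2K)^{-m}\sum_{n\le N}t_n^{|\alpha|_1}-C
\]
for all $N$, with $C$ independent of $N$.
\end{lemma}
If $\sum t_n^{|\alpha|_1}$ converges, any points will do, so assume it diverges. Put $w_i(t)=t^{\alpha_i}/K$. On $(0,1]$ these functions are nondecreasing and take values in $(0,1]$.

\medskip\noindent\emph{Construction.} For $i=m,m-1,\dots,0$ the indices are partitioned into finite intervals, called blocks of level $i$, each satisfying
\begin{equation}\label{eq:cost}
\sum_{n\in B}\ \prod_{j>i}w_j(t_n)\le2^{m-i}.
\end{equation}
The blocks of level $m$ are the singletons. Suppose level $i\ge1$ has been constructed, and give each of its blocks $B$ the step $h(B)=w_i(t_{\max B})$. For consecutive blocks $B_1,\dots,B_p$ of level $i$, one has $w_i(t_n)\le1$ on $B_1$ and $w_i(t_n)\le h(B_{l-1})$ on $B_l$ for $l\ge2$. Hence \eqref{eq:cost} gives
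\begin{equation}\label{eq:shift}
\sum_{n\in B_1\cup\dots\cup B_p}\ \prod_{j\ge i}w_j(t_n)\le2^{m-i}\big(1+h(B_1)+\dots+h(B_{p-1})\big).
\end{equation}
Each term on the left is at least $K^{-m}t_n^{|\alpha|_1}$, so the steps have infinite sum.

Starting from the first unused block, take the least $p$ with $h(B_1)+\dots+h(B_p)\ge1$, and declare $B_1\cup\dots\cup B_p$ a block of level $i-1$. Repeat this indefinitely. By \eqref{eq:shift} and the minimality of $p$, the new blocks satisfy \eqref{eq:cost} at level $i-1$. Inside each new block put
\[
z_0=0,\qquad z_l=h(B_1)+\dots+h(B_l),\qquad y_i^n=z_{l-1}\ \text{ for }n\in B_l.
\]
Then $0\le y_i^n<1$. When all levels are complete, the coordinates $y_1^n,\dots,y_i^n$ are constant on each block of level $i$.

\medskip\noindent\emph{Each block of level $0$ meets the tube.} Fix a tube, and a block of level $0$ on which $t_n<t_0$. The span of a block $B$ is the real interval $[t_{\max B},t_{\min B}]$. It will be shown, by induction on $i$, that the fixed block contains a block $B$ of level $i$ whose coordinates $y_1,\dots,y_i$ satisfy
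\begin{equation}\label{eq:span}
(t,y_1,\dots,y_i)\in T_i\quad\text{for all $t$ in the span of }B.
\end{equation}
This holds for $i=0$. Suppose it holds for a block $B_1\cup\dots\cup B_p$ of level $i-1$. Then $\varphi(t)=\varphi_i(t,y_{<i})$ is defined and nonincreasing on the span of that block. Put $\tau_l=t_{\max B_l}$, and take the least $l\ge1$ with $\varphi(\tau_l)\le z_l$. It exists because $z_p\ge1$.

Let $t$ be in the span of $B_l$. Since $t\ge\tau_l$, one has $\varphi(t)\le\varphi(\tau_l)\le z_l$. If $l\ge2$, then $t\le\tau_{l-1}$, so $\varphi(t)\ge\varphi(\tau_{l-1})>z_{l-1}$. If $l=1$, then $\varphi(t)>0=z_0$. As $y_i=z_{l-1}$ on $B_l$, in both cases
\[
0<\varphi(t)-y_i\le z_l-z_{l-1}=w_i(\tau_l)\le w_i(t).
\]
So $B_l$ satisfies \eqref{eq:span}. For $i=m$ this gives an index $n$ with $(t_n,y^n)\in T_m$.

\medskip\noindent\emph{Counting.} By \eqref{eq:cost} with $i=0$, at least $(2K)^{-m}\sum_{n\le N}t_n^{|\alpha|_1}$ blocks of level $0$ meet $\{1,\dots,N\}$. At most one of them extends beyond $N$, and only a bounded number contain an index with $t_n\ge t_0$. Each of the others contributes an index to the count. QED.

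\subsection{The Main Equivalence}

\begin{theorem}\label{th:main}
Let $d\ge2$ and let $(r_n)$ be a rate.
\begin{itemize}
\item[i)] There is one sequence of rate $(r_n)$ with the following property. For every subanalytic classifier $M$ and every point $x$ of finite order $s$, there are $c,C>0$ such that
\[
H_N(M,x)\ge c\sum_{n\le N}r_n^s-C\quad\text{for all }N.
\]
\item[ii)] For every sequence of rate $(r_n)$ and every rational $s\ge0$, there are $C>0$ and an open semialgebraic set $D$, with neither $D$ nor $D^c$ dense, such that $0$ is an unstable point of $M_D$ of order $s$ and
\[
H_N(M_D,0)\le C\sum_{n\le N}r_n^s\quad\text{for infinitely many }N.
\]
\end{itemize}
In particular, for rational $s\ge0$, some sequence of rate $(r_n)$ has $H_N\to\infty$ at all points of order $s$ of all subanalytic classifiers if and only if $\sum r_n^s=\infty$.
\end{theorem}

\noindent[i)] Let $m=d-1$. Enumerate all triples $(\psi,\alpha,K)$ formed by a chart and a type. The sets $P_j=\{n:n\equiv2^{j-1}\pmod{2^j}\}$, $j\ge1$, partition the positive integers. For the $j$-th triple, apply Lemma \ref{lem:sweep} to the rate $(r_n)_{n\in P_j}$, and put
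\[
a_n=r_n\psi(y^n)\qquad(n\in P_j).
\]

Let $E=E(M,x)$ have order $s$. By \eqref{eq:chart}, some $W^\psi$ has order $s$. A chart composed with reflections of the cube is again a chart. So, by Lemma \ref{lem:tube}, there is a triple $(\psi,\alpha,K)$ with $|\alpha|_1\le s$ such that $W^\psi$ contains a tube of type $(\alpha,K)$. Let $j$ be its number. Whenever $n\in P_j$ and $(r_n,y^n)$ lies in that tube, $a_n\in E$. Since $(r_n)$ is nonincreasing and bounded by $1$,
\[
\sum_{n\in P_j,\ n\le N}r_n^{|\alpha|_1}\ \ge\sum_{n\in P_j,\ n\le N}r_n^{s}\ \ge\ 2^{-j}\sum_{n\le N}r_n^s-1.
\]
Lemma \ref{lem:sweep} now gives the claim with $c=2^{-j}(2K)^{-m}$.

\medskip\noindent[ii)] For a unit vector $u$, let
\[
D_u=\big\{v:0<|v|<1,\ \big|v/|v|-u\big|<|v|^{s/m}\big\}.
\]
This set is nonempty, bounded, open and semialgebraic, and $0$ lies in its boundary. Moreover $\theta_{D_u}(t)$ is within constant factors of $t^s$ for $0<t<1$. If $u$ is uniformly random, then $a_n\in D_u$ with probability at most $Cr_n^s$. By Fatou's lemma,
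\[
\mathbb{E}\,\liminf_{N\to\infty}\frac{H_N(M_{D_u},0)}{\sum_{n\le N}r_n^s}\le C,
\]
so the lower limit is finite for some $u$. The last assertion follows from i) and ii), because $H_N$ is nondecreasing in $N$. QED.

\begin{note}
Independent uniform directions do not give part i). Take $d=2$, a rational $s>0$, the rate $r_n=n^{-1/s}$, and the cusps $\{0<|v|<1,\ |v/|v|-u|<|v|^s/4\}$. The directions $u$ detected by $a_n$ form a random arc of normalized length $\ell_n\sim1/(4\pi n)$. By Shepp's theorem \cite{Shepp}, such arcs cover every point infinitely often with probability one only if $\sum n^{-2}\exp(\ell_1+\dots+\ell_n)=\infty$. This series converges. By the zero--one law, almost surely one of the cusps receives only finitely many terms, although $\sum r_n^s=\infty$.
\end{note}

\begin{note}
The same construction extends the sufficiency part of \cite[Theorem 3]{KP} to vector values. Let $1\le x_1\le x_2\le\dots$ tend to infinity, with $\sum x_n^{-(k_1+\dots+k_m)}=\infty$. If $p_i$ are polynomials with $\deg p_i\le k_i$, then for large $K$ and suitable signs the functions $\varphi_i(t)=\frac12\pm t^{k_i}p_i(1/t)/K$ define a tube with $\alpha_i=k_i$. Interleave over $K$ and the signs, with $t_n=1/x_n$. The values $\pm Kx_n^{k_i}(y_i^n-\frac12)$ do not depend on the polynomials, and infinitely often they are within $1$ of $p_i(x_n)$ for all $i$ simultaneously.
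\end{note}

Averaging over rotations gives a necessary condition for other families. A family is called \emph{invariant} if it is closed under composition with isometries of $\R^d$.

\begin{lemma}\label{lem:rotation}
Let $\F$ be an invariant family of subanalytic classifiers with a test of rate $(r_n)$. Then $\sum_n\theta_{E(M,x)}(r_n)=\infty$ at every unstable point $x$ of every $M\in\F$.
\end{lemma}
The sum is the expected number of $n$ with $Qa_n\in E(M,x)$, for a uniformly random rotation $Q$. If it were finite, some $Q$ would give only finitely many such $n$. The test would then fail at the unstable point $0$ of the classifier $v\mapsto M(x+Qv)$. QED.

\begin{corollary}\label{cor:all}
Let $\sigma:\R\to\R$ be analytic and not a polynomial, for instance the sigmoid. Each of the following families has a test of rate $(r_n)$ if and only if $\sum r_n^s=\infty$ for every $s>0$:
\begin{itemize}
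\item[i)] all regular subanalytic classifiers;
\item[ii)] all $M_D$ with $D$ open and semialgebraic;
\item[iii)] all $M_{\{F>0\}}$, where $F(v)=\sum_ic_i\sigma(w_i\cdot v+b_i)$ is a network with one hidden layer of arbitrary finite width.
\end{itemize}
\end{corollary}

\noindent[$\Leftarrow$] Theorem \ref{th:main} i) and Corollary \ref{cor:order} give a test for family i). By Lemma \ref{lem:regular}, this family contains the other two.

\medskip\noindent[$\Rightarrow$] For i) and ii), apply Theorem \ref{th:main} ii) with an integer $s$ for which the series converges. For iii), note first that the Taylor polynomials at $0$ of the functions $\sigma(w\cdot v+b)$, truncated at degree $L$, span all polynomials of degree at most $L$. Indeed, if a linear functional $\ell$ annihilates them, separating the degrees in $w$ gives $\sigma^{(j)}(b)\,\ell((w\cdot v)^j)=0$ for all $w$, $b$ and $j\le L$. No derivative of $\sigma$ vanishes identically, and powers of linear forms span the polynomials, so $\ell=0$.

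Hence, for each integer $q\ge1$, there is a network
\[
F(v)=v_1^{2q+1}-(v_2^2+\dots+v_d^2)+O(|v|^{2q+2}).
\]
The origin lies in the boundary of $D=\{F>0\}$. Points of $D$ near $0$ satisfy $v_2^2+\dots+v_d^2\le|v|^{2q}$, so $\theta_D(t)\le Ct^{(d-1)(q-1)}$. Since $q$ is arbitrary, Lemma \ref{lem:rotation} gives the conclusion. QED.\\

The counting bound also turns the equivalence into a rule that uses finitely many evaluations at each stage.

\begin{corollary}\label{cor:verdict}
Take the sequence of Theorem \ref{th:main} i) with $r_n=1/\log(n+2)$. After $N$ terms, answer ``stable'' if $H_N(M,x)\le\sqrt N$ and ``unstable'' otherwise. For every regular subanalytic classifier and every point, the answer is correct for all large $N$.
\end{corollary}
At a stable point $H_N$ is bounded. At an unstable point of order $s$, one has $H_N\ge cN/\log^s(N+2)-C$. QED.

\subsection{Classifiers of Bounded Degree}

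For a family $\F$ of regular subanalytic classifiers, let $s(\F)\in[0,\infty]$ be the supremum of the orders of their unstable points. It determines the polynomial rates at which $\F$ can be tested, including the endpoint.

\begin{corollary}\label{cor:power}
Let $\F$ be an invariant family of regular subanalytic classifiers, and let $p>0$. Then $\F$ has a test of rate $(n^{-p})$ if and only if $p\,s(\F)\le1$.
\end{corollary}

\noindent[$\Leftarrow$] Every order $s$ of an unstable point satisfies $\sum n^{-ps}=\infty$, so Theorem \ref{th:main} i) applies.

\medskip\noindent[$\Rightarrow$] Suppose an unstable point has order greater than $1/p$. Then $\theta_{E(M,x)}(t)\le t^{s'}$ for some $s'>1/p$ and all small $t$. This contradicts Lemma \ref{lem:rotation}. QED.\\

Let $\F_{d,k}$ be the family of regular classifiers on $\R^d$ whose classes are Boolean combinations of finitely many sets $\{f>0\}$, with $f$ a polynomial of degree at most $k$. The number of polynomials is not restricted. The family $\F_{d,1}$ contains all ReLU networks. The next proof uses the classical chain of powers and a variant of the critical curve method; both appear in Koll\'ar's work on \L ojasiewicz exponents \cite{Kollar}.

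\begin{theorem}\label{th:degree}
The family $\F_{d,1}$ has a test of every rate. The family $\F_{2,k}$ has $s(\F_{2,k})=k^2-1$, and it has a test of rate $(r_n)$ if and only if $\sum r_n^{k^2-1}=\infty$. For all $d\ge2$ and $k\ge1$,
\[
(d-1)(k^d-1)\le s(\F_{d,k})\le(d-1)\Big(\binom{2d-1}{d}k^d-1\Big).
\]
\end{theorem}
Up to a definable null set, $E(M,x)$ is a finite union of sets
\[
U=\{f_1>0,\dots,f_p>0\},\qquad\deg f_i\le k.
\]
If $k=1$, each $U$ coincides near $0$ with an open cone, possibly empty. All finite orders are then $0$, and Theorem \ref{th:main} i) gives a test of every rate. Assume from now on that $k\ge2$.

\medskip\noindent\emph{Upper bound.} Let $U$ have finite order. Put $L=k^2$ if $d=2$, and $L=\binom{2d-1}{d}k^d$ otherwise. It will be shown that $\ord U\le(d-1)(L-1)$.

After permuting and reflecting the coordinates, write $v=(t,y)\in\R\times\R^{d-1}$ so that intersecting $U$ with the cone $\{\max_l|y_l|<t\}$ preserves its order. Add the polynomials $t\pm y_l$ to the list and delete repetitions. The projection of $U$ to the $t$-axis is semialgebraic and accumulates at $0$. Hence, for all small $t>0$, the maximum
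\[
\mu(t)=\max_y\min_if_i(t,y)
\]
is attained and satisfies $0<\mu(t)\le t$. At a maximizer, $0$ lies in the convex hull of the gradients $\nabla_yf_i$ with $f_i=\mu(t)$. By Carath\'eodory's theorem, a set $J$ of $j\le d$ of these indices suffices. Fix a set $J$ that occurs along a sequence $t\to0$.

Let $\Lambda=\{\lambda\in\C^J:\sum\lambda_i=1\}$, and define $V\subset\C^d\times\Lambda$ by
\[
f_i=f_{i'}\quad(i,i'\in J),\qquad\sum_{i\in J}\lambda_i\nabla_yf_i=0.
\]
Let $z$ be the common value of these $f_i$, and let $\pi=(t,z):V\to\C^2$. On the smooth part of $V$,
\[
dz=\sum\lambda_i\,df_i=\Big(\sum\lambda_i\partial_tf_i\Big)dt.
\]
So the constructible set $\pi(V)$ has dimension at most one. Some irreducible curve $\{P(t,z)=0\}$ therefore contains $(t,\mu(t))$ along a sequence $t\to0$, and lies in $\pi(V)$ except for finitely many points. As $0<\mu(t)\le t$, this curve is not a line $z=\text{const}$. In particular $P(t,0)$ is not identically zero.

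For generic $z_0\in\C$, the set $\pi(V)\cap\{z=z_0\}$ is finite and has at least $\deg_tP$ points. Hence $V\cap\{z=z_0\}$ has at least $\deg_tP$ irreducible components. Its equations have degree at most $k$ in $(t,y)$ and at most $1$ in $\lambda$. The monomials of these degrees embed $\C^d\times\Lambda$ as an affine Segre--Veronese variety of degree $\binom{d+j-1}{d}k^d$, and the equations become linear. By B\'ezout's inequality \cite{Heintz}, the number of irreducible components of a linear section is at most the degree of the variety. Thus
\[
\deg_tP\le\binom{d+j-1}{d}k^d.
\]
This is at most $L$ unless $d=j=2$. In that case write $J=\{1,2\}$. Since $f_1\ne f_2$, the set $\{f_1=f_2=z_0\}\subset\C^2$ is finite for generic $z_0$, and so has at most $k^2$ points. Again $\deg_tP\le L$.

Along the sequence $t\to0$ it follows that
\[
ct^L\le|P(t,0)|=|P(t,0)-P(t,\mu(t))|\le C\mu(t).
\]
The $f_i$ are Lipschitz near $0$, so $U$ contains a ball of radius $ct^L$ around the maximizer. The norm $r$ of its center lies between $t$ and $\sqrt d\,t$. Hence $\theta_U(r)\ge cr^{(d-1)(L-1)}$ along a sequence $r\to0$. The limit defining $\ord U$ exists, so the bound follows.

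\medskip\noindent\emph{Lower bound.} Consider the open set
\[
D=\{v\in(0,1/4)^d:\ 0<v_{i+1}-v_i^k<v_d^k\ \text{ for }1\le i<d\}.
\]
For small $t>0$ it contains the point given by $v_1=t$ and $v_{i+1}=v_i^k+t^{k^d}/2$. Thus $0$ is unstable for $M_D\in\F_{d,k}$.

Let $v\in D$. If $v_d\le v_{i+1}$, then $v_d^k\le v_{i+1}/2$, and so $v_{i+1}\le2v_i^k\le v_i$. By downward induction these inequalities hold for all $i<d$. With $t=v_1$ they give $v_d^k\le Ct^{k^d}$. The inequalities defining $D$ then give, one coordinate after another,
\[
|v-\Gamma(t)|\le Ct^{k^d},\qquad\Gamma(t)=(t,t^k,\dots,t^{k^{d-1}}).
\]
On $(0,1)$ the curve $\Gamma$ is Lipschitz and $|\Gamma(t)|$ has derivative at least $1$. Hence two points of $D$ with the same norm $r$ are within $Cr^{k^d}$ of each other, and
\begin{equation}\label{eq:thin}
\theta_D(r)\le Cr^{(d-1)(k^d-1)}.
\end{equation}
This proves the lower bound.

For $d=2$ both bounds equal $k^2-1$. Divergence of $\sum r_n^{k^2-1}$ is then sufficient by Theorem \ref{th:main} i), and necessary by \eqref{eq:thin} and Lemma \ref{lem:rotation}. QED.

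\section{Discussion}

The criterion of \cite{Pedroza} is stated for metric spaces, whereas the present results require a Euclidean domain and subanalytic classes. Example \ref{ex:open} shows that a reduction to one sequence is impossible without a restriction of this kind. Within this setting the test uses labels only, and needs no knowledge of the architecture, the weights or the number of classes.

The constants in Theorem \ref{th:main} depend on the classifier and the point, so Corollary \ref{cor:verdict} does not say when its answer has become final. No procedure based only on labels can certify stability in finite time. Any finite set of queries misses some open cone with vertex $x$, and the label can be changed on that cone without altering the answers.

Two questions are left open. For $d\ge3$ and $k\ge2$, Theorem \ref{th:degree} determines $s(\F_{d,k})$ only up to a factor depending on $d$. Also, Theorem \ref{th:main} is exact in terms of the order, but for $d\ge3$ the probability $\theta_E(t)$ can exceed $t^s$ by a power of $\log(1/t)$. It is not decided here whether one sequence can enter infinitely often every definable set $E$ with $\sum\theta_E(r_n)=\infty$.

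\section{Conclusions}

For regular subanalytic classifiers, the sequential characterization of stability holds with one sequence in place of all sequences. Every unstable point has a rational order (Corollary \ref{cor:order}), and the region where the label changes contains a monotone tube of that order (Lemma \ref{lem:tube}). All such tubes can be swept together (Lemma \ref{lem:sweep}), which makes $\sum r_n^s=\infty$ the exact condition for detecting all instabilities of order $s$ (Theorem \ref{th:main}). This determines all admissible rates for ReLU networks, for networks with one analytic non-polynomial hidden layer, and for planar classifiers of each degree (Corollary \ref{cor:all} and Theorem \ref{th:degree}). Stopping rules that use information on the weights are a natural next step.

\end{document}
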